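# Which Detection Boundaries Can a Graph Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In testing for a smooth effect on the nodes of a graph under Gaussian noise, the weakest detectable signal is a function of its smoothness, and this function depends on the graph. We ask which functions occur. For connected graphs of bounded degree we give a complete answer up to constant factors. Besides evident conditions on range and monotonicity, the only restriction is an inequality that limits how often the boundary can rise and fall relative to that of the cycle. Every function meeting these conditions is attained, up to constants, by a graph of maximum degree at most seven. This also describes the Laplacian eigenvalue counting functions of connected bounded-degree graphs, up to constant factors in argument and value. For connected simple graphs of arbitrary degree, we determine all attainable boundaries at the level of exponents.

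## 1 Introduction

Suppose that a score is recorded at each node of a graph $G=(V,E)$ with $n$ nodes,
$$X_v=\mu_v+\epsilon_v,\qquad v\in V,$$
with independent standard normal errors. Wang and Yuan (2016), who had gene pathways in mind, studied tests of $H_0:\mu=0$ against effects in
$$\Theta_G(\eta^2)=\{\mu:\mu^\top L\mu\le\eta^2\},$$
where $L$ is the Laplacian of $G$. They found how the weakest detectable effect depends on $\eta$ for Erdős–Rényi graphs, stars and cycles. In logarithmic coordinates, each of these detection boundaries consists of two flat pieces joined by a ramp. For related problems see, e.g., Sharpnack, Rinaldo and Singh (2016), Kirichenko and van Zanten (2017), and Green, Balakrishnan and Tibshirani (2021).

This literature starts from a graph, or from an assumption on its spectrum, and derives a rate. Here we go in the opposite direction. Given a curve, is it the detection boundary of some connected graph? In particular, can a graph be of little help for very smooth effects and of great help for rougher ones?

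The answer is governed by comparison with the cycle, which up to constants is the least helpful connected graph. Let $w(\eta)$ be the fifth power of the ratio between the detection radius of $G$ and that of the cycle. For bounded-degree graphs, in the range where the radius is nontrivial, we show that after $w$ has reached a level $\delta$ it can never fall below a constant times $\delta^2$. Moreover, these floors add up over successive rises of $w$. We then prove that, up to constants, there is no further obstruction. When degrees are unrestricted, a second effect appears, which links small eigenvalues to large ones. Taking it into account, we obtain a necessary and sufficient condition on the exponents of the boundary.

These are also results about the inverse eigenvalue problem. With arbitrary edge weights that problem is very flexible; see, e.g., Colin de Verdière (1987) and Fallat, Gupta and Lin (2024). For unweighted connected graphs, Friedman (1996) showed that the $k$th smallest eigenvalue satisfies $\lambda_k\gtrsim k^2/n^2$ for $k\ge2$; see also Lyons and Oveis Gharan (2018). The closest earlier work is the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan (2013). For bounded degrees it yields the two-eigenvalue case of our inequality, up to a squared logarithm. We remove the logarithm and the degree assumption, extend the inequality to any number of scales, and show that the extension is sufficient. Brieussel and Zheng (2021) proved realization theorems in a similar spirit for infinite groups.

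Section 2 recalls how the spectrum determines the detection radius. Section 3 gives the characterization up to constants, and Section 4 treats exponents for general graphs, with examples. The proofs are collected in Section 5.

## 2 Methodology

All graphs are simple, unweighted and connected, with $n\ge2$ nodes. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le n$ be the eigenvalues of $L$, and let $N(t)=\#\{k:\lambda_k\le t\}$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

The detection radius $R_G(\eta)$ is the infimum of those $\rho$ for which some test has Type I error plus maximal Type II error at most $1/2$ against $\{\mu\in\Theta_G(\eta^2):\|\mu\|\ge\rho\}$. The test may depend on $\eta$. With $\eta/0=\infty$, put
$$r_G(\eta)=\max_{1\le k\le n}\min\{k^{1/4},\ \eta/\sqrt{\lambda_k}\}.\tag{1}$$
The following fact is standard. See, e.g., Baraud (2002).

**Proposition 1.** *There is an absolute constant $C$ such that $r_G\le R_G\le Cr_G$.*

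We therefore work with $r_G$. It is immediate from (1) that, for positive reals $t$ and $k$,
$$\begin{aligned}N(t)\ge k&\ \Longrightarrow\ r_G(\eta)\ge\min\{k^{1/4},\eta/\sqrt t\},\\ N(t)\le k&\ \Longrightarrow\ r_G(\eta)\le\max\{k^{1/4},\eta/\sqrt t\},\end{aligned}\tag{2}$$
and that
$$N(t/2)\le r_G(\eta)^4\le N(t)\qquad\text{for }t=\eta^2/r_G(\eta)^2.\tag{3}$$
Thus two graphs have comparable radii exactly when their counting functions satisfy $N(t)\le CN'(Ct)$ and $N'(t)\le CN(Ct)$ for all $t$.

Replacing $\lambda_k$ by $\min\{\lambda_k,1\}$ in (1) gives
$$\bar r_G(\eta)=\max\{r_G(\eta),\ \min(\eta,n^{1/4})\}.$$
If the maximum degree is $\Delta$, then $\lambda_n\le2\Delta$, so $r_G\le\bar r_G\le\sqrt{2\Delta}\,r_G$.

Call $r:(0,\infty)\to[1,n^{1/4}]$ a *profile* if $r$ is nondecreasing, $r(\eta)/\eta$ is nonincreasing, and $r(n^{1/4})=n^{1/4}$. Every $\bar r_G$ is a profile. The cycle has radius of order $(n\eta)^{1/5}$ for $n^{-1}\le\eta\le n^{1/4}$, so we measure a profile by
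$$w(\eta)=\frac{r(\eta)^5}{n\eta}.$$

## 3 Boundaries up to Constant Factors

Let $A\ge1$. We call a profile *$A$-admissible* if
$$\sum_{i=0}^p w(\eta_i)^2\le A\,w(\eta)\tag{4}$$
for every $p\ge0$ and all
$$\eta_0\le\zeta_1\le\eta_1\le\dots\le\zeta_p\le\eta_p\le\eta\le n^{1/4}$$
such that $r(\eta_0)>1$ and $w(\eta_i)\ge A\,w(\zeta_i)$ for $1\le i\le p$. Each pair $(\zeta_i,\eta_i)$ records a rise of $w$ by a factor $A$, so (4) is a kind of upcrossing inequality.

**Theorem 1.** *There are absolute constants $A_0$ and $c>0$ such that, for every connected graph $G$, the profile $\bar r_G$ is $A_0$-admissible and*
$$\lambda_j\ge c\,\frac{j^2}{nk}\sqrt{\min\{\lambda_k,1\}},\qquad 2\le j\le k\le n.\tag{5}$$

Inequality (5) corresponds to $p=0$ in (4). Taking $j=k$ recovers the order of Friedman's bound. For bounded degrees, Theorem 1.1 of Kwok et al. (2013) gives (5) when $j=2$, and their Corollary 1.3 gives it for general $j$ with a loss of $\log^2j$.

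The case $p>0$ says more. Suppose that $w$ repeatedly climbs from $\delta^{3/2}$ to $\delta$ and falls back, in the range where $r>1$ and $\eta\le n^{1/4}$. The case $p=0$ places no limit on the number of repetitions. For small $\delta$, Theorem 1 allows at most $A_0\delta^{-1/2}$ of them, however large $n$ is.

Informally, a graph can reach the level $w$ only if it contains wires of total length about $nw^2$. These wires support eigenvectors at all higher frequencies, which keeps $w$ from falling too far. Apart from a geometrically decaying contribution, each new rise requires new wire.

Our second result shows that (4) is the only obstruction.

**Theorem 2.** *For every $A\ge1$ there is a constant $C_A$ with the following property. For every $n\ge2$ and every $A$-admissible profile $r$, there is a connected graph $G$ with exactly $n$ nodes and maximum degree at most seven such that*
$$C_A^{-1}r(\eta)\le r_G(\eta)\le C_A\,r(\eta)\qquad\text{for all }\eta>0.$$
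*If in addition $r(\eta)^6\ge n\eta^2/A$ for all $\eta\le n^{1/4}$, then $G$ can be taken to be a tree.*

Kelner, Lee, Price and Teng (2011) proved that bounded-degree planar graphs satisfy $\lambda_k=O(k/n)$. By (1), this gives the additional hypothesis of Theorem 2 for $\bar r_G$. Combining the two theorems, we obtain the following.

**Corollary 1.** *For every connected graph $G$ there is a connected graph $G'$ on the same nodes, with maximum degree at most seven, such that $r_{G'}\asymp\bar r_G$ with absolute constants. If $G$ is planar with maximum degree $\Delta$, there is a tree $T$ on the same nodes such that $r_T\asymp r_G$, with constants depending only on $\Delta$.*

## 4 General Phase Diagrams

For graphs of large degree, Section 3 describes $\bar r_G$ but not $r_G$, because it truncates the eigenvalues at one. We now include all eigenvalues, at the cost of ignoring factors $n^{o(1)}$.

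Call $\phi:\mathbb R\to[0,1/2]$ a *phase diagram* if there are connected graphs $G_n$ with $n$ nodes such that
$$r_{G_n}(n^{\xi/2})^2=n^{\phi(\xi)+o(1)}\qquad\text{for every }\xi.$$
In the coordinates $\|\mu\|^2=n^{\xi_1}$ and $\mu^\top L\mu=n^{\xi_2}$ of Wang and Yuan (2016), the boundary is the curve $\xi_1=\phi(\xi_2)$. For continuous nondecreasing $\phi$, define
$$\gamma(\xi)=\frac{2+\xi}{5}-\phi(\xi),\qquad\kappa(\xi)=\max\{2\phi(s):\ 3\phi(s)-s\ge2\phi(\xi)\}.$$
Here $\gamma$ is the gain over the ramp of the cycle. Roughly speaking, $n^{\kappa(\xi)}$ is the largest number of nodes over which $n^{2\phi(\xi)}$ low-frequency eigenvectors can be spread.

**Theorem 3.** *A function $\phi:\mathbb R\to[0,1/2]$ is a phase diagram if and only if it is nondecreasing and $1$-Lipschitz, $\phi(3/2)=1/2$, and*
$$\gamma(\xi')\le2\gamma(\xi)-\tfrac25\{1-\kappa(\xi)\}\qquad\text{whenever }\phi(\xi)>0\text{ and }\xi\le\xi'\le\phi(\xi').\tag{6}$$

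If $\phi(1/2)=1/2$, as it is for bounded degrees, then $\kappa\equiv1$. In that case (6) says that *the gain over the cycle can at most double* as effects become rougher. We illustrate the theorem on several types of graphs.

**Lattice Graphs.** For the $d$-dimensional lattice, $\phi(\xi)=(2+d\xi)/(4+d)$ on $[-2/d,1/2]$. The gain is nonnegative and nonincreasing there, so (6) holds. The same is true of the star, for which $\phi(\xi)=\xi$ on $[0,1/2]$. These examples give no hint of the factor two in (6), which by Theorem 3 is exact.

**Cycle Graphs.** The boundary of the cycle is rigid. Suppose that a phase diagram has $\gamma(\xi)=0$ at a point where $\phi(\xi)>0$. The case $\xi'=\xi$ of (6) shows that $\gamma\ge0$ throughout the range covered by (6). Hence $\gamma$ vanishes on $[\xi,1/2]$. A diagram that touches the cycle's ramp at a positive height must follow it to the top.

**Dense Graphs.** Erdős–Rényi graphs with fixed edge probability have $\phi(\xi)=\xi-1$ on $[1,3/2]$. Suppose that a phase diagram meets this line at some point, say $\phi(1+b)=b$. Then $3\phi(s)\le s$ for $s\ge1+b$, so $\kappa(\xi)\le2b$ whenever $\phi(\xi)>0$. Applying (6) at a point with $\xi'=\phi(\xi')$ gives
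$$\phi(\xi)\le(4b+\xi)/5\qquad\text{whenever }\phi(\xi)>0\text{ and }\xi\le\phi(\xi).$$
Without the term involving $\kappa$, one would get only $(1+2b+\xi)/5$.

## 5 Proofs

### Proof of Proposition 1

Write $r=r_G(\eta)$ and let $k$ attain the maximum in (1). Give $\mu$ independent coefficients $\pm r/\sqrt k$ on the first $k$ eigenvectors. Then $\|\mu\|=r$ and $\mu\in\Theta_G(\eta^2)$. The $\chi^2$ divergence of this mixture from the null is $\cosh^k(r^2/k)-1\le e^{1/2}-1<1$. The two errors of any test therefore sum to more than $1/2$.

Conversely, let $k=\lfloor r^4\rfloor$. If $k<n$, then $\lambda_{k+1}\ge\eta^2/r^2$. So the projection of any $\mu\in\Theta_G(\eta^2)$ on the first $k$ eigenvectors has squared norm at least $\|\mu\|^2-r^2$. By Chebyshev's inequality, the $\chi^2$ test on these $k$ coordinates succeeds once $\|\mu\|\ge Cr$. ∎

### Proof of Theorem 1

We build a system of disjoint wires and update it at each rise of $w$. Two ingredients are borrowed. Cutting a function into level intervals to obtain disjoint test functions comes from Kwok et al. (2013). The use of isotropy of the spectral embedding comes from Lee, Oveis Gharan and Trevisan (2014) and Lyons and Oveis Gharan (2018).

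**Bands.** Replace each edge by a unit interval, obtaining a metric graph $\Gamma$. For Lipschitz $f$ on $\Gamma$, let $\mathcal E(f)=\int_\Gamma|f'|^2$ and $\|f\|^2=\sum_{v\in V}f(v)^2$. Then $f^\top Lf\le\mathcal E(f)$, with equality if $f$ is linear on edges. By the min-max principle, $N(t)\ge q$ whenever there are $q$ functions with disjoint sets $\{f\ne0\}$ and with $0<\mathcal E(f)\le t\|f\|^2$.

A *band* of length $\ell$ is a continuous piecewise linear function $\psi$ from $\Gamma$ onto $[0,\ell]$ which is the voltage of a unit electrical current between $\{\psi=0\}$ and $\{\psi=\ell\}$. Its *region* is $U=\{0<\psi<\ell\}$, its *mass* is $m=|U\cap V|$, and its *depth* is the function $\tau=\min\{\psi,\ell-\psi\}$.

A unit current is acyclic, so it is an average of paths; see, e.g., Lyons and Peres (2016). That is, there is a random path $\pi$ along which $\psi$ increases from $0$ to $\ell$, and which passes through almost every point $y$ with probability $|\psi'(y)|$. In particular $|\psi'|\le1$. Parametrize $\pi$ so that $\psi(\pi(s))=s$. A change of variables gives, for bounded $g$ and Lipschitz $f$,
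$$\mathbb E\int_0^\ell g(\pi(s))\,ds=\int_Ug\,|\psi'|^2,\qquad\mathbb E\int_0^\ell|(f\circ\pi)'|^2ds\le\int_U|f'|^2.\tag{7}$$
Taking $g=1$ shows that $\mathcal E(\tau)=\ell$.

We use two operations.

- *Cutting.* For $0\le a<b\le\ell$, the piece $\min\{(\psi-a)_+,b-a\}$ is a band of length $b-a$ with region $\{a<\psi<b\}$.
- *Creation.* Suppose that $f\ge0$, $f(x)=1$ and $f$ vanishes somewhere. Then $\{f>0\}$ contains the region of a band of any length up to $1/\mathcal E(f)$. Indeed, send a unit current from $x$ to the complement of its component in $\{f>0\}$. By Dirichlet's principle the resulting band has length at least $1/\mathcal E(f)$, and it can then be cut.

A *family* is a finite collection of bands with disjoint regions. Denote the number of its bands by $K$, and put
$$\Lambda=\sum_b\ell_b,\qquad H=\sum_b\sqrt{\ell_bm_b}.$$
By the Cauchy–Schwarz inequality, cutting does not increase $H$.

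**Lemma 1.** *Every family satisfies $\Lambda\le8\{K+N(t)\}/\sqrt t$ for $0<t\le1$.*

*Proof.* Let $\ell=8/\sqrt t$, and cut out at least $\Lambda/\ell-K$ pieces of length $\ell$. Since $|\psi'|\le1$ and $G$ is connected, each piece has at least $\lfloor\ell/2\rfloor\ge\ell/4$ nodes with voltage in $[\ell/4,3\ell/4]$. Its depth therefore satisfies $t\|\tau\|^2\ge t(\ell/4)^3=\ell=\mathcal E(\tau)$. Hence there are at most $N(t)$ pieces. ∎

**Lemma 2.** *For any $t>0$, every family can be cut into a family with*
$$K'\le3\{K+N(t)\},\qquad\Lambda'=\Lambda,\qquad H'\le\sqrt{2/3}\,H+\{K+N(t)\}\sqrt{3/t}.$$

*Proof.* For the piece between levels $a$ and $b$, the quantity $t\|\tau\|^2-(b-a)$ is continuous in $b$ and is negative when $b-a$ is small. In each band, start from $a=0$, cut at the first zero if there is one, and repeat. A piece ending at such a zero has $\mathcal E(\tau)=t\|\tau\|^2$, so there are at most $N(t)$ of these in all. We obtain at most $K+N(t)$ bands, each with $t\|\tau\|^2\le\ell$.

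Now cut each of them into thirds. If the middle third has mass $m'$, then $m'\ell^2/9\le\ell/t$, so it contributes at most $\sqrt{3/t}$ to $H'$. The two outer thirds together contribute at most $\sqrt{2\ell m/3}$. ∎

**Spectral embedding.** Suppose that $N(u)\ge j+1$ for an integer $j\ge1$. Let the coordinates of $F:\Gamma\to\mathbb R^j$ be orthonormal eigenvectors for $\lambda_2,\dots,\lambda_{j+1}$, extended linearly along edges. For every unit vector $e$,
$$\sum_vF(v)=0,\qquad\sum_v\langle F(v),e\rangle^2=1,\qquad\sum_v|F(v)|^2=j,\qquad\mathcal E(F)\le uj.$$
For a node $x$ with $F(x)\ne0$, put
$$g_x=\bigl(1-8|F-F(x)|/|F(x)|\bigr)_+.$$
Then $g_x(x)=1$. Also $g_x$ vanishes at some node, because $\sum_vF(v)=0$.

**Lemma 3.** *Let $Z$ be a nonempty set of nodes on which $|F|^2\ge\delta>0$, and let $\sigma=\sum_{v\in Z}|F(v)|^2$. There is $S\subset Z$ with $3\sigma/4\le|S|\le j$ such that, for distinct $x,x'\in S$,*
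$$|F(y)-F(y')|\ge\frac{|F(x)|+|F(x')|}{8}\qquad\text{if }g_x(y)>0\text{ and }g_{x'}(y')>0.\tag{8}$$
*Consequently the sets $\{g_x>0\}$, $x\in S$, are disjoint and $\sum_{x\in S}\mathcal E(g_x)\le64uj/\delta$.*

*Proof.* Take a maximal subset of $Z$ whose vectors $F(x)$ have pairwise squared cosines at most $3/4$. For each $v\in Z$, some $x$ in this subset satisfies $\langle F(v),F(x)/|F(x)|\rangle^2\ge\frac34|F(v)|^2$. Summing over $v$ shows that the subset has at least $3\sigma/4$ elements. Keep $\lceil3\sigma/4\rceil\le j$ of them.

For two of these, $|F(x)-F(x')|\ge\frac12\max\{|F(x)|,|F(x')|\}$, which gives (8). Finally, $|g_x'|^2\le64|F'|^2/\delta$ on $\{g_x>0\}$. ∎

The next lemma is the main step. It says that eigenvalues which a family cannot account for produce additional length.

**Lemma 4.** *Let $\varepsilon=10^{-6}$. Suppose that $N(u)\ge j+1$ for an integer $j\ge1$, and that a family, possibly empty, satisfies $K+H\sqrt u\le\varepsilon j$. Then there is a family with*
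$$K'\le3j,\qquad\Lambda'\ge\Lambda+\frac{\varepsilon j^2}{nu},\qquad H'\le\frac j{\sqrt u}.$$

*Proof.* Put $\beta=\sqrt u/(4\varepsilon)$. Let $Z$ consist of the nodes $v$ with $|F(v)|^2\ge j/(4n)$ which also satisfy $|F(v)|^2\ge\beta\sqrt{\ell_b/m_b}$ if $v\in U_b$. The sum of $|F|^2$ over the other nodes is at most $j/4+\beta H\le j/2$. Lemma 3 provides $S\subset Z$ with
$$3j/8\le|S|\le j,\qquad\sum_{x\in S}\mathcal E(g_x)\le256nu.$$

We first show that little of a band's current passes near a typical point of $S$ in its region. For $x\in S\cap U_b$, let $q_x$ be the probability that the random path $\pi_b$ meets $\{g_x>0\}$. If $\pi_b$ meets $z$ of these sets, then by (8) the curve $F\circ\pi_b$ has length at least
$$\tfrac14(z-1)\,\beta^{1/2}(\ell_b/m_b)^{1/4}.$$
By (7), its expected length is at most $\sqrt{\ell_b\mathcal E_b}$, where $\mathcal E_b=\int_{U_b}|F'|^2$. Therefore
$$\sum_{x\in S\cap U_b}q_x\le1+4\bigl(\mathcal E_b\sqrt{\ell_bm_b}/\beta\bigr)^{1/2}.$$
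Summing over $b$ and using the Cauchy–Schwarz inequality,
$$\sum_b\sum_{x\in S\cap U_b}q_x\le K+4\sqrt{ujH/\beta}\le9\varepsilon j.\tag{9}$$

Next we confine each $g_x$ to a thin set of levels. Let $D=\varepsilon j/(nu)$ and $\tau=\sum_b\tau_b$. For $x\in S$, define
$$\chi_x=\begin{cases}\min\{1,\ |\psi_b-\psi_b(x)|/D\}&\text{if }x\in U_b\text{ and }\tau(x)\ge D,\\ \min\{1,\ (\tau/D-1)_+\}&\text{if }\tau(x)<D.\end{cases}$$
In the first case, (7) gives $\int_{\{g_x>0\}}|\chi_x'|^2\le2q_x/D$. In the second case, $\chi_x$ is one fixed function of energy at most $2K/D$, and the sets $\{g_x>0\}$ are disjoint. Together with (9), this yields
$$\sum_{x\in S}\int_{\{g_x>0\}}|\chi_x'|^2\le20\varepsilon j/D=20nu.$$

The functions $f_x=(g_x-\chi_x)_+$ thus satisfy $f_x(x)=1$ and $\sum_x\mathcal E(f_x)\le552nu$. At least $|S|/2\ge3j/16$ of them have energy at most $3000nu/j$. For each of these, create a band of length $j/(3000nu)$ inside $\{f_x>0\}$. The new regions are disjoint, and their total length is at least $j^2/(16000nu)$.

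From each old band $b$, delete the levels within $2D$ of either end. Also delete the levels within $D$ of $\psi_b(x)$, for every $x\in S\cap U_b$. At most $K+j$ pieces remain. Their regions avoid every set $\{\chi_x<1\}$, and hence avoid the new regions. The length deleted is at most $4DK+2Dj\le6\varepsilon j^2/(nu)$.

The remaining pieces and the new bands form a family with the stated $K'$ and $\Lambda'$. By the Cauchy–Schwarz inequality, $H'\le H+j/\sqrt{3000u}\le j/\sqrt u$. ∎

**Two eigenvalues.** Apply Lemma 4 to the empty family, with $u=\lambda_j$ and with $j-1$ in place of $j$. Then apply Lemma 1 with $t=\frac12\min\{\lambda_k,1\}$, for which $N(t)<k$. This gives $\varepsilon(j-1)^2/(n\lambda_j)\le32k/\sqrt t$, which implies (5).

**Many scales.** Let $r=\bar r_G$, let $A\ge500/\varepsilon$, and take points as in the definition of admissibility. For $x\le n^{1/4}$, write $k(x)=r(x)^4$ and $t(x)=x^2/r(x)^2\le1$. Both functions are nondecreasing, and $nw=k/\sqrt t$. In particular,
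$$k(\eta_i)\ge A\,k(\zeta_i)\ge A\,k(\eta_{i-1}).\tag{10}$$
By (3), we always have $N(t(x)/2)\le k(x)$. If $t(x)<1$, then $r(x)=r_G(x)$, and so also $N(t(x))\ge k(x)$.

By (10), the indices with $t(\eta_i)=1$ contribute at most $2\{k(\eta)/n\}^2\le2w(\eta)$ to the left side of (4). They form a final segment of the indices, which we discard. For the others, set
$$j_i=\lceil k(\eta_i)\rceil-1\ge k(\eta_i)/2,\qquad u_i=t(\eta_i),\qquad\omega_i=j_i/\sqrt{u_i}\ge nw(\eta_i)/2.$$

We construct families with parameters $K_i\le3j_i$, $\Lambda_i$ and $H_i$. Step $0$ applies Lemma 4 to the empty family and counts as a growth step. At step $i\ge1$ we have $K_{i-1}\le3k(\zeta_i)\le6j_i/A$, and there are two cases.

- *Growth step.* If $H_{i-1}\le\varepsilon\omega_i/2$, then Lemma 4 applies with $j_i$ and $u_i$. It gives $\Lambda_i\ge\Lambda_{i-1}+\varepsilon\omega_i^2/n$ and $H_i\le\omega_i$.
- *Cutting step.* Otherwise, apply Lemma 2 with $t=t(\zeta_i)/2$. Then $\Lambda_i=\Lambda_{i-1}$, $K_i\le12k(\zeta_i)\le3j_i$, and
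$$H_i\le0.82H_{i-1}+10nw(\zeta_i)\le0.82H_{i-1}+20\omega_i/A\le0.9H_{i-1}.$$

If $i$ is a cutting step and $i'$ is the last growth step before it, then
$$\omega_i<2H_{i-1}/\varepsilon\le(2/\varepsilon)\,0.9^{\,i-1-i'}\omega_{i'}.$$
Thus $\sum_i\omega_i^2$ is at most an absolute constant times the same sum over growth steps. The latter is at most $n\Lambda/\varepsilon$, where $\Lambda$ is the length of the last family.

That family has at most $3k(\eta)$ bands. Lemma 1 with $t=t(\eta)/2$ therefore gives $\Lambda\le32\sqrt2\,nw(\eta)$. Hence $\sum_iw(\eta_i)^2\le Cw(\eta)$, where $C$ does not depend on $A$. Taking $A_0=\max\{C,500/\varepsilon\}$ finishes the proof. ∎

### Proof of Theorem 2

In this proof $C$ depends only on $A$, and $\mathcal E(f)=f^\top Lf$. If $n<32A^2$, a path will do. Otherwise write $n=\theta M$ with $M=2^I$ and $32A^2\le\theta<64A^2$.

A profile is continuous. By (4), $w(\eta)\le A$ whenever $r(\eta)>1$ and $\eta\le n^{1/4}$, so $r(\eta)=1$ for small $\eta$. We can therefore choose $\eta_0<\dots<\eta_I=n^{1/4}$ with $r(\eta_h)^4=\theta2^h$. Put
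$$t_h=\frac{\eta_h^2}{r(\eta_h)^2}\le1,\qquad w_h=w(\eta_h)=\frac{2^h}{M\sqrt{t_h}}.$$
Then $w_{h+1}\le2w_h$ and $w_I=1$. By (2) and monotonicity, it suffices to find numbers $a_h\asymp t_h$ and a graph such that
$$N(Ca_h)\ge2^{h-2},\qquad N(a_h/C)\le C2^h,\qquad0\le h\le I.\tag{11}$$

**Removing small oscillations.** Let $z_h=\lceil\log_2w_h\rceil$ and $B=\lceil\log_2A\rceil$. Set $y_0=z_0$, and let $y_{h+1}$ be the point of $[z_{h+1},z_{h+1}+B]$ nearest to $y_h$. The numbers $W_h=2^{y_h}$ satisfy $w_h\le W_h\le4Aw_h$ and $W_{h+1}\le2W_h$. We claim that
$$W_0^2+\sum_{1\le i\le h:\ W_i>W_{i-1}}W_i^2\le6AW_h.\tag{12}$$

To see this, split $\{0,\dots,h\}$ into maximal intervals on which $y$ is nondecreasing. Count the index $0$ as an increase. In an interval that contains an increase, let $i$ be the last one. Then $y_i=z_i$, so the interval contributes at most $\frac43W_i^2\le6w_i^2$ to (12). Unless it is the first interval, it begins at an index $i'$ with $y_{i'}=z_{i'}+B$, and so $w_i>2^{y_i-1}\ge2^{y_{i'}}\ge Aw_{i'}$. Now (12) follows from (4).

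Define $a_h=\{2^h/(MW_h)\}^2$, so that $t_h/(16A^2)\le a_h\le t_h$. For $h<I$, either $W_{h+1}=2W_h$ and $a_{h+1}=a_h$, or $W_{h+1}\le W_h$ and $a_{h+1}\ge4a_h$. Call $h$ a *corner* in the second case, and also when $h=I$. Let
$$\ell_h=\max\{1,\ 2^h/(Ma_h)\}=\max\{1,\ 2^{-h}MW_h^2\}$$
at corners, and let $\ell_h=1$ elsewhere. These numbers are powers of two, and $\ell_h\ge2$ implies $\ell_{h+1}\le\ell_h/2$.

**The graph.** Generation $h$ consists of $2^h$ disjoint oriented paths with $\ell_h$ nodes each, which we call *segments*. Generation $0$ is a single path. Each segment of generation $h<I$ has two children.

- If $\ell_h\ge2$, the children are its first $\ell_{h+1}$ nodes and its last $\ell_{h+1}$ nodes. No nodes are added.
- If $\ell_h=1$, the children are two new paths, each joined to the parent by an edge at its first node.

Let $T_h$ be the tree built up to generation $h$. If $h$ is a corner with $\ell_h=1$, then $\ell_{h+1}=1$. So generation $h+1$ adds at most $2^{h+1}$ nodes unless $W_{h+1}>W_h$, in which case it adds at most $2^{h+1}+MW_{h+1}^2$. By (12),
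$$|T_h|\le2^{h+1}+6AMW_h\le8A\,2^h/\sqrt{a_h}.\tag{13}$$
In particular, $M\le|T_I|\le32A^2M\le n$. Attach to each node of $T_I$ a pendant path with at most $\theta$ nodes, so that the total number of nodes is $n$.

Finally, consider each maximal run of equal values in $(a_h)$. Let $h'$ be its first index and write $Ma_{h'}=2^g$, so that $g\le I$. If $g>h'$, then $\ell_i=1$ for $h'\le i\le g$. In that case, for each node of generation $h'$, place an expander on its $2^{g-h'}$ descendants in generation $g$. By an expander we mean a graph of degree at most three whose second Laplacian eigenvalue exceeds an absolute positive constant. These exist for all even sizes; see, e.g., Hoory, Linial and Wigderson (2006).

Different runs use different generations $g$. Degrees in $T_I$ are at most four, and at most three at expander nodes. The final graph therefore has maximum degree at most seven.

**Lower bound on $N$.** It suffices to treat a corner $h$, because any other index shares its value of $a$ with the next corner. Let $\bar v$ be the node of $T_h$ nearest to $v$ in the tree metric $d$. For a segment $P$ of generation $h$ with last node $x_P$, set
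$$f_P(v)=\{1-d(\bar v,x_P)/\ell_h\}_+.$$
The segment lies on a path that is attached to the rest of $T_h$ only at its first node. Within $T_h$, the function $f_P$ vanishes off this path. So tree edges contribute at most $2/\ell_h$ to $\mathcal E(f_P)$.

If $h<I$, then $f_P\ge1/2$ on the generation-$I$ descendants of the second child of $P$. Hence $\|f_P\|^2\ge M2^{-h}/8$, which also holds when $h=I$. Keeping every other segment along each path leaves at least $2^{h-1}$ functions with disjoint supports.

An expander edge from a run with $h'>h$ joins two nodes with the same $\bar v$, so it contributes no energy. Runs with $h'\le h$ have at most $\frac32\sum Ma_{h'}\le2Ma_h$ expander edges, and each edge contributes at most two in all. The total energy of our functions is thus at most $2^{h+1}/\ell_h+4Ma_h\le6Ma_h$.

It follows that at least $2^{h-2}$ of them have Rayleigh quotient at most $Ca_h$. Each edge meets at most two supports, so the quotient is at most $2Ca_h$ on their span. This proves the first part of (11).

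**Upper bound on $N$.** Fix $h$. We impose at most $C2^h$ linear conditions on $f$ and show that they force $\|f\|^2\le C\mathcal E(f)/a_h$.

The tree $T_h$ was assembled from fewer than $2^{h+1}$ paths. On each of them, require $f$ to vanish at the first node and at every $\lceil a_h^{-1/2}\rceil$th node after it. By (13) these are at most $C2^h$ conditions, and they give
$$\sum_{v\in T_h}f(v)^2\le4\mathcal E(f)/a_h.$$

If $Ma_h\le2^h$, set $g=h$ and require $f$ to vanish at the first node of every segment of generation $h$.

If $Ma_h>2^h$, define $g$ by $2^g=Ma_h$. Require $f$ to have mean zero on each expander of the run containing $h$. There are at most $2^h$ of these. The sum $Y$ of $f^2$ over generation $g$ is then at most $C\mathcal E(f)$. The set $T_g\setminus T_h$ consists of complete binary trees whose leaves form generation $g$. An inner node $x$ with children $x_1,x_2$ satisfies
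$$2f(x)^2\le\sum_{i=1}^2\left[\tfrac32f(x_i)^2+3\{f(x)-f(x_i)\}^2\right].$$
Summing this shows that the inner nodes contribute at most $3Y+6\mathcal E(f)$.

In both cases we have $M2^{-g}\le1/a_h$ and $\sum_{T_g}f^2\le C\mathcal E(f)/a_h$. Moreover, the sum of $f^2$ over the first nodes of the segments of generation $g$ is at most $C\mathcal E(f)$.

Now let $v\in T_I$ be a node added in generation $e>g$. Let $P_e$ be the segment it was added with, let $P_g,\dots,P_{e-1}$ be the ancestors of $P_e$, and let $o$ be the first node of $P_g$. Write $\mathcal E_P$ for the energy on the edges of $P$, or on the edges to its children if $P$ is a single node. Within a generation these edge sets are disjoint. Walking from $o$ to $v$ gives
$$|f(v)|\le|f(o)|+\sum_{i=g}^e\sqrt{\ell_i\mathcal E_{P_i}}.$$
By symmetry, a segment of generation $i$ serves as $P_i$ for at most $|T_I|2^{-i}\le CM2^{-i}$ nodes $v$. Minkowski's inequality then yields
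$$\Bigl(\sum_{T_I\setminus T_g}f^2\Bigr)^{1/2}\le C\sqrt{\mathcal E(f)}\sum_{i\ge g}\sqrt{M2^{-i}\ell_i}\le C\sqrt{\mathcal E(f)}\Bigl(\sqrt{M2^{-g}}+\sum_{\text{corners }i\ge g}a_i^{-1/2}\Bigr).$$
The right side is at most $C\sqrt{\mathcal E(f)/a_h}$, because $a_i$ at least quadruples from one corner to the next. The pendant paths add at most $C\{\sum_{T_I}f^2+\mathcal E(f)\}$ to $\|f\|^2$. This proves the second part of (11).

**Trees.** The additional hypothesis gives $a_h\le t_h\le A2^h/M$. Omit the expanders and always take $g=h$. Then $M2^{-g}\le A/a_h$, and both bounds go through as before. ∎

### Proof of Theorem 3

For a base $\nu>1$, put $k(\xi)=\nu^{2\phi(\xi)}$ and $t(\xi)=\nu^{\xi-\phi(\xi)}$. If $\phi$ is nondecreasing and $1$-Lipschitz, both functions are continuous and nondecreasing. Condition (6) is equivalent to
$$\frac{k(\xi)^2}{t(\xi)}\le\nu^{\kappa(\xi)}\frac{k(\xi')}{\sqrt{t(\xi')}}\qquad\text{whenever }k(\xi)>1,\ \xi\le\xi',\ t(\xi')\le1.\tag{14}$$

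**Necessity.** Take $\nu=n$. Monotonicity and the Lipschitz property follow from (1), and $\phi(3/2)=1/2$ follows from $\lambda_n\le n$.

Fix $\xi$ and $\xi'$ as in (14). If $t(\xi)=1$, taking $s=\xi$ in the definition of $\kappa$ gives $n^{\kappa(\xi)}\ge k(\xi)$, and (14) holds. So assume $t(\xi)<1$. By (3), for large $n$ there are an integer $j=k(\xi)n^{o(1)}$ and a number $u=t(\xi)n^{o(1)}\le1$ with $N(u)\ge j+1$. Let $F$ be the corresponding spectral embedding.

We have $|F|^2\le1$ at every node, and the nodes with $|F|^2<1/(2n)$ contribute at most $1/2$ to $\sum_v|F(v)|^2=j$. Hence, for some power of two $m\in[1,4n]$, the set $Z=\{v:1/m\le|F(v)|^2<2/m\}$ contributes at least $cj/\log n$. In particular, $|Z|\ge jm\,n^{-o(1)}$.

Apply Lemma 3 to $Z$, and create a band of length $1/\mathcal E(g_x)$ for each $x\in S$. These bands form a family with $K\le j$ and $\Lambda\ge|S|^2/(64muj)$. Lemma 1, together with (3) at $\eta=n^{\xi'/2}$, now gives
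$$\frac j{mu}\le n^{o(1)}\frac{k(\xi')}{\sqrt{t(\xi')}}.\tag{15}$$

It remains to bound $jm$. For $v\in Z$, the function $f=\langle F,F(v)\rangle/|F(v)|$ has $\|f\|=1$, $f^\top Lf\le1$ and $f(v)^2\ge1/m$. Therefore
$$\deg(v)/m\le2\sum_{x\sim v}f(x)^2+2\sum_{x\sim v}\{f(v)-f(x)\}^2\le4.$$
Every function supported on $Z$ thus has Rayleigh quotient at most $8m$, so $N(8m)\ge|Z|$.

Pass to a subsequence along which $m=n^{b+o(1)}$, and let $s=\phi(\xi)+3b/2$. By (2), $\phi(s)\ge\phi(\xi)+b/2$. Hence $3\phi(s)-s\ge2\phi(\xi)$, and so $\kappa(\xi)\ge2\phi(\xi)+b$. That is, $jm\le n^{\kappa(\xi)+o(1)}$. Multiplying (15) by $jm$ and comparing exponents gives (14).

**Sufficiency.** Take $\nu=n/\log^2n$ with $n$ large. Condition (6) with $\xi'=\xi$ shows that $\phi$ vanishes on $(-\infty,-2]$. Let $\Xi$ be the set of multiples $\xi\le3/2$ of $1/\log n$ with $\phi(\xi)>0$. Then $|\Xi|=O(\log n)$.

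Our graph consists of a complete graph, called the core, and disjoint pieces attached to it. For each $\xi\in\Xi$, put $j=k(\xi)$ and $u=t(\xi)\le\nu$. If $u\le1$, also put $m=\nu^{\kappa(\xi)}/j$ and $\ell=1/(um)$. Then (14) reads
$$j\ell\le k(\xi')/\sqrt{t(\xi')}\qquad\text{for }\xi'\ge\xi\text{ with }t(\xi')\le1.\tag{16}$$
Taking $\xi'=\xi$ shows that $\ell\le u^{-1/2}\le m$. We attach $\lceil j\rceil$ copies of the following piece.

1. If $u>1$, the piece is one node joined to $\lceil u\rceil$ core nodes.
2. If $u\le1$ and $\ell\ge1$, it is a clique on $\lceil m\rceil$ nodes, joined to the core by a path with $\lceil\ell\rceil$ edges.
3. If $u\le1$ and $\ell<1$, it is a clique on $\lceil m\rceil$ nodes, $\lceil um\rceil$ of which have one edge to the core.

The pieces use $O(\nu\log n)=o(n)$ nodes. The remaining nodes, at least $n/2$ of them, form the core.

Let $N_0$ be the eigenvalue counting function of the principal submatrix of $L$ outside the core. This matrix has one block for each piece. We claim that
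$$N(s)\ge N_0(s),\qquad N(s/9)\le1+N_0(s),\qquad0<s\le n.\tag{17}$$
The first inequality is interlacing. For the second, let $f$ have mean zero on the core, and let $f_0$ be $f$ with its core values replaced by zero. Then $\sum_{\rm core}f^2\le2\mathcal E(f)/n$, and so
$$\mathcal E(f_0)\le2\mathcal E(f)+2n\sum_{\rm core}f^2\le6\mathcal E(f).$$
Under $N_0(s)$ further linear conditions, $\|f_0\|^2\le\mathcal E(f_0)/s$. Then $\|f\|^2\le8\mathcal E(f)/s$, which proves (17).

The smallest eigenvalue of each block lies in $[u/9,2u]$. This is clear for type 1. For the upper bound in types 2 and 3, use the function that equals one on the clique and, in type 2, is linear along the path. For the lower bound in type 2, the piece has at most $3m$ nodes, each within $3\ell$ edges of the core, so $\|f\|^2\le9m\ell\,\mathcal E(f)$. In type 3, the mean $\bar f$ over the clique satisfies $\sum(f-\bar f)^2\le\mathcal E(f)$ and $um\bar f^2\le2\mathcal E(f)$, so $\|f\|^2\le5\mathcal E(f)/u$.

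Deleting the edges that connect the clique, the path and the core to one another can only lower eigenvalues. From the spectra of cliques and paths, a block of type 2 or 3 therefore has at most
$$2+\ell\sqrt{\min\{s,1\}}+m\,\mathbb I(m\le s)\tag{18}$$
eigenvalues in $[0,s]$.

Fix $\xi_*\le3/2$, and write $k_*=k(\xi_*)$ and $t_*=t(\xi_*)$. A block contributes to $N_0(t_*/10)$ only if $u<t_*$. In that case $\xi<\xi_*$ and $j\le k_*$. We bound the other two terms of (18) as follows.

- Apply (16) with $\xi'=\xi_*$ if $t_*\le1$, and otherwise with a point $\xi'\in[\xi,\xi_*]$ where $t(\xi')=1$. This gives $j\ell\sqrt{\min\{t_*,1\}}\le k_*$.
- Let $s$ attain the maximum defining $\kappa(\xi)$. Then $k(s)=jm$ and $t(s)\le k(s)/j=m$. If $m<t_*$, it follows that $s<\xi_*$, and hence $jm\le k_*$.

Summing over $\Xi$ and using (17), we obtain $N(t_*/90)\le Ck_*\log n$.

In the other direction, $N(Ct_*)\ge k_*/C$. This is trivial if $\phi(\xi_*)=0$, and otherwise it follows from the pieces attached for the point of $\Xi$ nearest to $\xi_*$. By (2),
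$$r_{G_n}(\nu^{\xi_*/2})^2=\nu^{\phi(\xi_*)+o(1)}.$$
Monotonicity extends this to $\xi_*>3/2$. Finally, $r_{G_n}$ is nondecreasing, $r_{G_n}(\eta)/\eta$ is nonincreasing, and $\nu=n^{1-o(1)}$, so we may replace $\nu$ by $n$. ∎
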